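# Computational Breakdown Points for Semi-Supervised Noisy Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy mixture of experts (MoE) model of Kwon, Mukherjee and Bien, unlabeled data reveal Gaussian clusters in the covariates, and a fraction $\gamma$ of each cluster follows that cluster's linear expert. Their estimator requires $\gamma>1/2$ and uses least trimmed squares. Their model assumes that transitions from clusters to experts do not depend on the covariates. We drop this assumption and study how many labels efficient estimation takes in dimension $p$ when the covariate mixture is known.

The answer is a staircase whose steps $\tau_1\ge\tau_2\ge\cdots$ solve a one-dimensional coupling problem. If $m\ge2$ and $\gamma>\tau_m$, a polynomial-time algorithm estimates every expert to within a constant multiple of the noise level from $p^{m/2}$ labels per cluster, up to logarithmic factors. It returns a short list when $\gamma\le1/2$. If $\gamma<\tau_m$, efficient statistical query algorithms need $p^{(m+1)/2-o(1)}$ labels, already for a sufficiently large constant number of linear experts with Gaussian noise. We prove that $0.682<\tau_2<0.690$ and $\tau_m\sim\sqrt{\pi/m}$. In this sense, the threshold for efficient learning from nearly linearly many labels is about $0.69$, rather than $1/2$.

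## 1 Introduction

A natural way to use unlabeled data in an MoE model is to cluster the covariates and fit one expert in each cluster. Kwon, Mukherjee and Bien (2024), henceforth KMB, study this strategy when clusters and experts agree only imperfectly. They treat points from other experts as outliers and remove them by least trimmed squares (LTS; Rousseeuw, 1984). With bounded noise and well-separated intercepts, they obtain a near-parametric rate when the fraction of each cluster that follows its own expert exceeds $1/2$.

In their account, the main benefit of unlabeled data is tractability, since a difficult mixture problem becomes a collection of robust regressions. This leaves two questions. First, LTS is NP-hard in general (Bernholt, 2006), so when can these regressions be solved efficiently in high dimension? Second, what happens when the transition from cluster to expert depends on the covariates? The latter is the first open direction in their discussion. It is also the natural setting for their condition, which constrains only an average over each cluster.

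We answer the two questions together. We allow arbitrary transitions, take the covariate mixture as known, and ask for estimates whose error is of the order of the noise. Without computational constraints, $O(p)$ labels per cluster suffice for any fixed rate $\gamma$. For efficient algorithms we find an exponent $e(\gamma)\in\{1,\frac32,2,\dots\}$. Up to logarithmic factors, $p^{e(\gamma)}$ labels per cluster suffice, for any number of clusters and any overlap between them. Except possibly at the jumps of $e$, no efficient statistical query (SQ) algorithm attains a smaller exponent.

The exponent is $1$ for $\gamma\ge0.69$ and exactly $3/2$ at $\gamma=0.68$. It lies between $5/2$ and $5$ just above $1/2$, and grows like $\pi/(2\gamma^2)$ as $\gamma\to0$. The hard instances are themselves mixtures of finitely many linear experts, with one expert for each cluster.

Two further results identify what the ingredients of the KMB model contribute. With a fixed number of clusters, their independence assumption makes $O(p)$ labels sufficient for every $\gamma>1/2$. Without unlabeled data, SQ algorithms can need $p^{K-o(1)}$ labels for $K$ clusters even when clusters and experts agree perfectly. As a by-product, we correct $31\%$ adversarially corrupted responses from $O(p)$ Gaussian measurements in polynomial time, whereas $\ell_1$ regression breaks down at $23.9\%$.

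Section 2 describes the model and Section 3 the algorithm. Section 4 states the results. Section 5 reviews related methods, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Write $\bar x=(1,x)$ and $\theta_k=(\beta_{k0},\beta_k)$. For $k=1,\dots,K$,

$$
\mathrm P(\tilde Z=k)=w_k,\qquad X\mid(\tilde Z=k)\sim N(\mu_k,\Sigma_k),\qquad Y=\theta_k^T\bar X+\epsilon\ \text{ for } Z=k. \tag{1}
$$

Each $\Sigma_k$ is positive definite. The conditional law of $Z$ given $(X,\tilde Z)$ is arbitrary and unknown. We also allow a value $Z=0$, for which $Y$ is arbitrary, although our lower bounds do not use it. KMB assume that $Z$ is independent of $X$ given $\tilde Z$.

The *transferable rate* is the smallest average weight that an expert receives on its own Gaussian component:

$$
\bar\gamma=\min_k\int \mathrm P(Z=k\mid X=x)\,N(x;\mu_k,\Sigma_k)\,dx .
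$$

KMB use $\gamma_0=\min_k\mathrm P(Z=k\mid s(X)=k)$, where $s$ is the Bayes rule for $\tilde Z$. The rate $\bar\gamma$ replaces $s(X)$ by a draw from the posterior of $\tilde Z$. The two rates differ by at most $\mathrm P(s(X)\ne\tilde Z)/w_{\min}$, where $w_{\min}=\min_k w_k$.

We measure the error for expert $k$ on its own cluster, through $\|\theta\|_{(k)}^2=\mathrm E[(\theta^T\bar X)^2\mid\tilde Z=k]$.

Throughout, $G$ is standard normal with density $\phi$, and $h_0,h_1,\dots$ are its orthonormal Hermite polynomials. The symmetric Hermite tensor $H_j(x)$ is defined by $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^Tx)$ for unit $v$. It satisfies

$$
\mathrm E\langle H_j(X),A\rangle^2\le\|A\|_F^2\qquad\text{for }X\sim N(0,I_p). \tag{2}
$$

Unmarked norms are Euclidean or operator norms.

## 3 Algorithm

The algorithm maintains, for each expert, a list of candidates and a radius $\Delta$ within which one candidate lies. It is given a bound $R$ on the experts and a bound $\sigma$ on the noise. Its constants are specified in Appendix B.

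**Algorithm 1.**

1. Learn the covariate mixture from the unlabeled data.
2. Assign each labeled point to a cluster by sampling from the posterior of $\tilde Z$, and standardize each cluster.
3. In each cluster, start with the list $\{0\}$ and $\Delta=R$.
4. While $\Delta>C\sigma$, improve the list a fixed number of times and then prune it, so that $\Delta$ is halved. Use a fresh batch for each operation.

### 3.1 Assignment to Clusters

Draw $\tilde Z'$ from $\mathrm P(\tilde Z=\cdot\mid X)$, using independent randomness. Given $\tilde Z'=k$, the covariate is exactly $N(\mu_k,\Sigma_k)$, however much the clusters overlap. The law of $(Z,Y)$ given $X$ is unchanged, so $\mathrm P(Z=k\mid\tilde Z'=k)\ge\bar\gamma$. After standardizing, $X\sim N(0,I_p)$ and $\|\cdot\|_{(k)}$ is the Euclidean norm.

### 3.2 Estimation of Experts

*Improvement.* For a candidate $\vartheta$, an interval $J$ from a fixed finite family $\mathcal J$, and $1\le j\le m$, consider

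$$
\Gamma=\mathrm E\big[\mathbf 1\{(Y-\vartheta^T\bar X)/\Delta\in J\}\,H_j(X)\big],
$$

arranged as a $p\times p^{j-1}$ matrix. Estimate $\Gamma\Gamma^T$ by multiplying two independent sample versions of $\Gamma$. Let $W$ be the span of the leading eigenvectors, over all $J$ and $j$. Replace $\vartheta$ by a net of the ball of radius $\Delta$ around it in $\vartheta+(\mathbb R\oplus W)$.

*Pruning.* Keep the candidates that fit nearly a fraction $\gamma$ of the batch to within a constant multiple of $\Delta$. Among these, keep a maximal well-separated subset.

## 4 Theory

Call a pair $(T,U)$ of real random variables *$m$-masked* if

$$
T\sim N(0,1)\quad\text{and}\quad \mathrm E[h_j(T)\mid U]=0\quad\text{for }j=1,\dots,m.
$$

Thus observing $U$ does not change the first $m$ moments of $T$. Define the nonincreasing sequence

$$
\tau_m=\sup\{\mathrm P(U=T):(T,U)\text{ is }m\text{-masked}\}. \tag{3}
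$$

**Assumption 1.** The parameters $(w_k,\mu_k,\Sigma_k)$ are known.

**Assumption 2.** For known $\sigma>0$ and $R\ge2\sigma$, we have $\mathrm E[\epsilon^2\mid X,Z]\le\sigma^2$ on $\{Z\neq0\}$ and $\max_k\|\theta_k\|_{(k)}\le R$.

Assumption 1 represents an unlimited supply of unlabeled data. We relax it in the remark below.

**Theorem 1.** *Fix $m\ge2$ and $\gamma>\tau_m$. There is a constant $C=C(m,\gamma)$ with the following property. Suppose that Assumptions 1 and 2 hold and $\bar\gamma\ge\gamma$. Let $p\geq2$, $\delta\in(0,1/2)$ and $L=\lceil\log_2(R/\sigma)\rceil$. If*

$$
n\,w_{\min}\ge C\,p^{m/2}(\log p)^{m+2}\,L\log(KL/\delta),
$$

*then, with probability at least $1-\delta$, Algorithm 1 returns for every $k$ a list of at most $1/\gamma$ vectors, one of which satisfies $\|\hat\theta_k-\theta_k\|_{(k)}\le C\sigma$. The running time is polynomial in $n$. For $\gamma>1/2$, each list is a single estimate.*

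**Remark.** Suppose the weights and components are known only to accuracy $\xi$, the components in total variation. Compare the true model with the one that has the estimated covariate law and the same law of $(Z,Y)$ given $X$. Its rate is at least $\bar\gamma-\xi$, its norms differ by at most a factor of two for small $\xi$, and the two labeled samples are within $2nK\xi$ in total variation. Hence $\xi=\delta/(nK)$ suffices, after slightly decreasing $\gamma$ and adjusting constants. For fixed $K$, with weights and pairwise total variation distances bounded below, this accuracy is attainable with time and unlabeled sample size polynomial in $p$ and $1/\xi$ (Bakshi et al., 2022, Corollary 1.7).

We state the converse in the SQ model of Feldman et al. (2017). An SQ algorithm *with sample size $n$* adaptively chooses functions $f(X,Y)\in[0,1]$. For each, it receives $q=\mathrm Ef$ up to an adversarial error of $\max\{1/n,\sqrt{q(1-q)/n}\}$.

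**Theorem 2.** *Fix $m\ge1$ and $\gamma<\tau_m$. There is $K=K(m,\gamma)$ such that, for all fixed $\sigma,\varepsilon>0$, some $c>0$ and all large $p$, there is a finite family of models (1) with these properties.*

1. *All models share one known covariate law, an equal mixture of $K$ Gaussians with identity covariance.*
2. *We have $Z\in\{1,\dots,K\}$, $\bar\gamma\ge\gamma$ and $\gamma_0\ge\gamma$. The noise is $N(0,\sigma^2)$ and independent of $(X,Z,\tilde Z)$. The intercepts vanish, $\beta_K=0$, and $\beta_1,\dots,\beta_{K-1}$ are orthonormal.*
3. *Consider an SQ algorithm with sample size $n\le p^{(m+1)/2-\varepsilon}$ that makes at most $\exp(p^c)$ queries and outputs at most $\exp(p^c)$ vectors. For a uniformly chosen model and suitable valid answers, the probability that some output is within $1/2$ of $\theta_1$ in $\|\cdot\|_{(1)}$ is $o(1)$.*

Since $\sigma$ can be arbitrarily small, this excludes the guarantee of Theorem 1. Appendix C also proves the corresponding bound for low-degree polynomial tests. The next result locates the thresholds.

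**Theorem 3.** *We have $0.682<\tau_2<0.690$, $\ \tau_3<0.679$, $\ \tau_4>0.502$ and $\tau_{10}<1/2$. Moreover, $\tau_m\sim\sqrt{\pi/m}$ as $m\to\infty$.*

Define $e(\gamma)=\frac12\min\{m\ge2:\tau_m<\gamma\}$. Order $p$ labels are needed even without corruption, so the three theorems give the following conclusion.

**Corollary 1.** *For fixed $\gamma\notin\{\tau_2,\tau_3,\dots\}$, the exponent $e(\gamma)$ is attained in polynomial time, in the sense of Theorem 1, and cannot be improved by efficient SQ algorithms. It satisfies:*

| Rate $\gamma$ | Exponent $e(\gamma)$ |
|---|---|
| $\gamma\ge0.690$ | $1$ |
| $0.679\le\gamma\le0.682$ | $3/2$ |
| $0.5\le\gamma\le0.502$ | between $5/2$ and $5$ |
| $\gamma\to0$ | $(1+o(1))\,\pi/(2\gamma^2)$ |

### 4.1 Overview of the Proofs

Suppose a candidate's slope error points in direction $v$ and is large relative to the noise. Put $T=v^TX$, and let $U$ be the suitably rescaled residual. Then $U\approx T$ on the points that follow the cluster's expert. If $\gamma>\tau_m$, the pair cannot be $m$-masked, so some slice of the residual has a nonzero Hermite moment in direction $v$. The gate can create other nonzero moments, but $\|\Gamma\|_F\le1$ limits the number of prominent directions. A search in a subspace of bounded dimension therefore reduces the error.

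This argument must be uniform over all gates. Lemma 1 provides the uniformity by showing that a nearly masked pair can be repaired into an exactly masked one.

For Theorem 2, the corrupted responses must come from other linear experts. Those experts must also stay hidden, since otherwise their points could be identified and removed. We use many decoy experts with orthogonal hidden slopes and let the gate select one whose prediction has the desired value. Selecting a decoy pins one hidden coordinate to the response. A symmetric polynomial of low degree barely depends on any one coordinate, so a small change to the gate cancels this effect exactly (Lemma 3).

### 4.2 Explanation of the Main Result

The condition $\gamma>1/2$ identifies an expert because two distant hyperplanes cannot both fit a majority of a Gaussian cluster. It does not ensure that the residuals of a wrong fit point toward the right one. A covariate-dependent gate can retain the points with small $|T|$ and use the remaining points, which have greater leverage, to cancel their signal. For example, it can retain all points with $|T|\le1$, which is $68.3\%$ of the cluster, and still cancel the first two conditional moments. A further moment then costs a factor $\sqrt p$ in labels.

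### 4.3 Further Results

The staircase above $1/2$ disappears under the independence assumption of KMB.

**Proposition 1.** *Fix $K$ and $\gamma>1/2$. Suppose that Assumptions 1 and 2 hold, $\bar\gamma\ge\gamma$, and $Z$ is independent of $X$ given $\tilde Z$. There is $C=C(K,\gamma)$ such that, if $nw_{\min}\ge Cp$, a polynomial-time estimator satisfies $\max_k\|\hat\theta_k-\theta_k\|_{(k)}\le C\sigma$ with probability at least $0.9$.*

The exponent in Theorem 1 does not depend on $K$. This is a benefit of the unlabeled data.

**Proposition 2.** *Fix $K\ge2$ and $\sigma,\varepsilon>0$, and drop Assumption 1. There is a family of models with $Z=\tilde Z$, $\bar\gamma\to1$, $\|\theta_k\|_{(k)}=1$, $N(0,\sigma^2)$ noise and weights depending only on $K$, for which conclusion 3 of Theorem 2 holds for all $n\le p^{K-\varepsilon}$.*

On the first step of the staircase, the logarithmic factors can be removed and the responses can be fully adversarial.

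**Proposition 3.** *Fix $\gamma>\tau_2$, for example $\gamma=0.69$. There is $C=C(\gamma)$ such that, for $n\ge Cp$ independent $N(0,I_p)$ covariates, the following holds with probability at least $0.99$. For every $\theta$ with $\|\theta\|\le R$, and all responses satisfying $|y_i-\theta^T\bar x_i|\le\sigma$ for at least $\gamma n$ indices, an algorithm given $R\geq2\sigma>0$ finds $\theta$ to within $C\sigma$ in time polynomial in $n$ and $\log(R/\sigma)$.*

## 5 Related Methods

### 5.1 Robust Regression

Dwork, McSherry and Talwar (2007) showed that $\ell_1$ decoding with Gaussian measurements tolerates a fraction $0.239$ of adversarial errors and no more; see also Karmalkar and Price (2019). Proposition 3 exceeds this fraction with the same order of sample size.

In list-decodable regression, a fraction $\gamma$ of the data is a clean sample and the rest is arbitrary. Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) use $p^{O(1/\gamma^4)}$ samples, and Diakonikolas et al. (2021) prove an SQ bound of $p^{\Omega(1/\sqrt\gamma)}$. Our pruning step follows a packing argument in the last paper. Their hard instances alter the covariates, which is impossible here because the covariate law is known. On the other hand, our gate chooses which points remain clean. Diakonikolas et al. (2026) study corrupted responses with clean covariates and a fixed contamination probability. Their computational barrier concerns errors below the noise level, while ours concerns finding the expert at all.

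### 5.2 Index Models and Mixtures

Slicing on the response goes back to Li (1991). Damian et al. (2024) showed that the first nonvanishing conditional Hermite moment determines the sample exponent of a fixed single-index model. Damian, Lee and Bruna (2025) use a spectral U-statistic for multi-index models, and Lemma 2 is a variant of that idea. Iterative improvement from sliced moments under corrupted labels is due to Diakonikolas et al. (2025). Our contributions are the extremal problem (3) and its evaluation, the matching exponents over all gates, and the realization of near-extremal pairs by finitely many linear experts.

The hidden-direction method and the mixture in Proposition 2 come from Diakonikolas, Kane and Stewart (2017). Reducing a projection modulo a period, as in Appendix D, is the construction behind continuous LWE (Bruna et al., 2021). Candocia, Varma and Davenport (2026) study linear experts with spherical Gaussian clusters in the case $Z=\tilde Z$.

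## 6 Discussion

Once the covariate mixture is known, the transferable rate determines the worst-case label exponent. Allowing transitions to depend on the covariates leaves that exponent at one for rates above $\tau_2$, and raises it for SQ algorithms below $\tau_2$.

The results have several limitations. The lower bounds apply to SQ algorithms and low-degree tests, rather than to all polynomial-time algorithms. Our constants may be very large. We obtain error of order $\sigma$ and do not address refinement to a parametric rate, for which KMB assume separated experts. Finally, (3) specifies the exponent just above $1/2$, but we have evaluated it only to within $[5/2,5]$.

## Appendix A: Repairing a Nearly Masked Pair

**Lemma 1.** *For $m\ge1$ and $\eta\in(0,1/8)$, there are $B>0$, a finite partition $\mathcal I$ of $[-B,B]$ into intervals, and $\xi\in(0,1)$ with the following property. Suppose that $T\sim N(0,1)$, $\mathrm P(|U-T|\le\xi)\ge\gamma'$, and*

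$$
|\mathrm E[h_j(T)\mathbf 1\{U\in I\}]|\le\xi\qquad(I\in\mathcal I,\ 1\le j\le m).
$$

*Then there are bounded nonnegative measurable functions $a(u)$, $r(t,u)$, $\rho_I(t)$ and $b_I(u)$ such that:*

1. *$\mathrm Ea(G)\ge\gamma'-7\eta$, and $a(u)=r(t,u)=0$ for $|u|>B$;*
2. *$a(u)h_j(u)+\mathrm E[r(G,u)h_j(G)]=0$ for all $u$ and $1\le j\le m$;*
3. *$r(t,u)\le\sum_I\rho_I(t)b_I(u)+2\eta$, $\ \mathrm Eb_I(G)\le1$, and $a+\sum_I\rho_I\le1-4\eta$.*

*In particular, $\tau_m\ge\gamma'-7\eta$.*

*Proof.* Choose $B$ with $\mathrm P(|G|>B)\le\eta$. Fix bounded functions $\zeta_1,\dots,\zeta_m$ with $\mathrm E[\zeta_i(G)h_j(G)]=\mathbf 1\{i=j\}$ for $1\le i,j\le m$. Suitable polynomials restricted to $[-1,1]$ will do. Put $A=\sum_i\|\zeta_i\|_\infty$.

Choose $\mathcal I$ so that each of $h_1,\dots,h_m$ oscillates by at most $\eta/(2A)$ on each interval. Choose $\xi\le\eta^2\min_I\mathrm P(G\in I)/(2A)$ so small that $G$ is within $\xi$ of an endpoint with probability at most $\eta$.

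Let $\pi_I(t)=(1-4\eta)\mathrm P(U\in I\mid T=t)$ and $c_I=\mathrm E[\pi_I(G)\mathbf 1_I(G)]$. The variables $T$ and $U$ lie in the same interval with probability at least $\gamma'-2\eta$, so $\sum_Ic_I\ge\gamma'-6\eta$.

Call $I$ good if $c_I\ge\eta\,\mathrm P(G\in I)$. The other intervals contribute at most $\eta$ to the sum, and for them we set $\rho_I=b_I=0$. For good intervals, define

$$
\rho_I=\pi_I\mathbf 1_{I^c},\qquad b_I=\pi_I\mathbf 1_I/c_I,\qquad a=\sum_{I\text{ good}}\pi_I\mathbf 1_I .
$$

For $u$ in a good interval $I$, put

$$
\begin{aligned}
d_j(u)&=a(u)h_j(u)+b_I(u)\,\mathrm E[\rho_I(G)h_j(G)]\\
&=b_I(u)\Big(\mathrm E[\pi_I(G)h_j(G)]+\mathrm E\big[\pi_I(G)\mathbf 1_I(G)\{h_j(u)-h_j(G)\}\big]\Big).
\end{aligned}
$$

Then $|d_j(u)|\le\xi/c_I+\eta/(2A)\le\eta/A$. For these $u$, set

$$
r(t,u)=\rho_I(t)b_I(u)+\eta-\sum_{j=1}^m d_j(u)\zeta_j(t),
$$

and set $r(t,u)=0$ for all other $u$. This function is nonnegative, and properties 1–3 hold by construction.

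For the last claim, given $T=t$, let $U'=t$ with probability $a(t)$ and $U'\in du$ with probability $r(t,u)\phi(u)\,du$. By property 3, these probabilities total at most one. Put $U'=B+1$ otherwise. Property 2 gives $\mathrm E[F(U')h_j(T)]=0$ for bounded $F$ with $F(B+1)=0$. The same holds for constant $F$, so $(T,U')$ is $m$-masked. ∎

## Appendix B: Proof of Theorem 1

**Lemma 2.** *Fix $m\ge2$, $1\le j\le m$ and $\xi\in(0,1)$. Let $X\sim N(0,I_p)$, and let $D\in\{0,1\}$ depend on $X$ arbitrarily. From $Cp^{m/2}(\log p)^{m+2}\log(1/\delta)$ copies of $(X,D)$, where $C=C(m,\xi)$ and $\delta<1/2$, one can compute in polynomial time a subspace $W$ of dimension at most $8/\xi^2$. With probability at least $1-\delta$, every unit $v$ with $|\mathrm E[Dh_j(v^TX)]|\ge\xi$ satisfies $\|P_Wv\|^2\ge\xi^2/2$.*

*Proof.* Arrange $H=H_j(X)$ as a $p\times p^{j-1}$ matrix, and put $\Gamma=\mathrm E[DH]$. By (2), $\|\Gamma\|_F^2=\mathrm E[D\langle H,\Gamma\rangle]\le\|\Gamma\|_F$. Thus $M=\Gamma\Gamma^T$ has trace at most one. Every $v$ in the statement satisfies $v^TMv\ge\xi^2$.

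Let $\Gamma+\Xi_1$ and $\Gamma+\Xi_2$ be independent sample means of $DH$, each from $n_0\ge p$ observations. We use Theorem I of Tropp (2016). For a sum $S=\sum_iS_i$ of independent centered $d_1\times d_2$ matrices, it gives

$$
\mathrm E\|S\|^2\le C\log(d_1+d_2)\max\{\|\mathrm ESS^T\|,\|\mathrm ES^TS\|\}+C\log^2(d_1+d_2)\,\mathrm E\max_i\|S_i\|^2 .
$$

Apply this to $S=\Xi_1F$, where $F$ is fixed and has at most $p^m$ columns. For unit vectors $u$ and $z$, (2) gives

$$
\mathrm E\|u^THF\|^2\le\|F\|_F^2,\qquad \mathrm E\|HFz\|^2\le p\|F\|^2 .
$$

The entries of $HF$ are polynomials of degree $j$. Gaussian hypercontractivity, at a moment of order $\log n_0$, therefore gives $\mathrm E\max_i\|H_j(X_i)F\|_F^2\le C(\log n_0)^mp\|F\|_F^2$. Since $n_0\ge p$,

$$
\mathrm E\|\Xi_1F\|^2\le\Lambda\,\frac{\|F\|_F^2+p\|F\|^2}{n_0},\qquad \Lambda=C(\log n_0)^{m+2}. \tag{4}
$$

Taking $F=\Gamma^T$ gives $\mathrm E\|\Xi_i\Gamma^T\|^2\le2\Lambda p/n_0$. Taking $F=I$ gives $\mathrm E\|\Xi_2\|^2\le2\Lambda p^{m-1}/n_0$. Also $\mathrm E\|\Xi_2\|_F^2\le p^m/n_0$ by (2). Conditioning on $\Xi_2$ and taking $F=\Xi_2^T$ in (4), we obtain

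$$
\mathrm E\|\Xi_1\Xi_2^T\|^2\le3\Lambda^2p^m/n_0^2 .
$$

Hence, for $n_0=Cp^{m/2}(\log p)^{m+2}$, the symmetric part of $(\Gamma+\Xi_1)(\Gamma+\Xi_2)^T$ is within $\xi^2/24$ of $M$ with probability at least $0.9$. Form $O(\log(1/\delta))$ independent estimates and select one, $\hat M$, within $\xi^2/12$ of more than half of them. Then $\|\hat M-M\|\le\xi^2/8$ with probability at least $1-\delta$.

Let $W$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $\xi^2/4$. On this event there are at most $8/\xi^2$ of them, by Weyl's inequality and the trace bound. If there are more, return $W=\{0\}$. Finally,

$$
\tfrac78\xi^2\le v^T\hat Mv\le\tfrac14\xi^2+\tfrac98\|P_Wv\|^2,
$$

which proves the claim. ∎

We now prove the theorem. By Section 3.1, we may work in one cluster, with $X\sim N(0,I_p)$ and target $\theta$. The event $\mathcal E=\{Z=k\}$ has probability at least $\gamma$.

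**Improvement.** Choose $\eta>0$ with $\gamma-8\eta>\tau_m$, and take $\xi$ and $\mathcal I$ from Lemma 1. Put $\kappa=\eta\xi/10$. Let $\mathcal J$ consist of the intervals $b'+s'I$, where $I\in\mathcal I$ and $(b',s')$ ranges over a finite $\kappa$-net of $[-1,1]\times[1/2,1]$.

Suppose that $\|\theta-\vartheta\|\le\Delta$ and $\sigma\le\kappa\Delta$. Write $\theta-\vartheta=\Delta(b,sv)$, with $v$ a unit vector and $s\geq0$. If $s\ge1/2$, choose a net point $(b',s')$ within $\kappa$ of $(b,s)$, and put

$$
T=v^TX,\qquad U=\frac{(Y-\vartheta^T\bar X)/\Delta-b'}{s'} .
$$

On $\mathcal E$ we have $|U-T|\le2(\kappa+\kappa|T|+|\epsilon|/\Delta)$. Markov's inequality gives $\mathrm P(|U-T|\le\xi)\ge\gamma-\eta$. If all the moments in Lemma 1 were at most $\xi$, that lemma would give $\tau_m\ge\gamma-8\eta$, a contradiction.

Lemma 2 therefore applies to $v$ for some $J\in\mathcal J$ and $j\le m$. The sum $W$ of the subspaces over all $J$ and $j$ has bounded dimension, and $\|P_Wv\|^2\ge\xi^2/2$.

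It follows that $\theta-\vartheta$ is within $(1-\xi^2/4)\Delta$ of $\mathbb R\oplus W$. This also holds trivially when $s<1/2$. A net of mesh $\xi^2\Delta/8$ thus contains a candidate with error at most $(1-\xi^2/8)\Delta$. The list grows by a bounded factor.

**Pruning.** Suppose that a list of bounded size contains a point within $\Delta\ge\sigma$ of $\theta$. Put $\ell=\lfloor1/\gamma\rfloor+1$, and choose $\nu>0$ with $\ell(\gamma-3\nu)-\ell^2\nu>1$. Let $C_1=3/\nu$ and

$$
\mathcal F_\vartheta=\{|Y-\vartheta^T\bar X|\le C_1\Delta\}.
$$

By Markov's inequality, the accurate candidate has $\mathrm P(\mathcal F_\vartheta)\ge\gamma-\nu$. Estimate these probabilities to within $\nu$ on a fresh batch, and keep the candidates whose estimate is at least $\gamma-2\nu$. The accurate candidate survives, and every survivor has $\mathrm P(\mathcal F_\vartheta)\ge\gamma-3\nu$.

By Gaussian anti-concentration, there is a constant $C_2$ such that $\mathrm P(|z^T\bar X|\le2C_1)\le\nu/2$ whenever $\|z\|\ge C_2$. Select a maximal $C_2\Delta$-separated set of survivors. Any two selected events intersect with probability at most $\nu$. If $\ell$ candidates were selected, Bonferroni's inequality would give $1\ge\ell(\gamma-3\nu)-\ell^2\nu>1$. So at most $\lfloor1/\gamma\rfloor$ are selected, and one has error at most $(C_2+1)\Delta$.

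**Iteration.** A bounded number of improvements reduces $\Delta$ by the factor $2(C_2+1)$. Pruning then leaves a short list with half the original radius. The conditions on $\sigma$ hold throughout this round if the original radius exceeds $C\sigma$. There are at most $L$ rounds, and hence $O(L)$ batches per cluster.

Give each operation failure probability of order $\delta/(KL)$. By the Chernoff bound, each cluster receives at least $nw_{\min}/2$ points, except with total probability at most $\delta/2$. A union bound completes the proof. ∎

Without computational constraints, one can prune all of $\mathbb R^{p+1}$ with $\Delta=\sigma$. The events $\mathcal F_\vartheta$ have VC dimension $O(p)$, so $O(p)$ labels suffice for a cluster, as claimed in the introduction.

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $\gamma<\tau_m$. There are $M$, $B$ and nonnegative functions $g_0,\dots,g_M$ on $\mathbb R^{M+1}$, with sum at most one, having the following properties. Let $T=(T_0,\dots,T_M)\sim N(0,I_{M+1})$. Set $U=T_i$ with probability $g_i(T)$, and $U=0$ otherwise. Then $\mathrm Eg_0(T)>\gamma$, $|U|\le B$, and*

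$$
\mathrm E[P(T)\mid U]=\mathrm EP(T)\quad\text{for every polynomial }P\text{ of degree at most }m .
$$

*Proof.* Apply Lemma 1 to an $m$-masked pair with $\mathrm P(U=T)>\gamma$, taking $\eta$ so small that $\mathrm Ea(G)>\gamma$. The resulting functions are now fixed, and we let $M\to\infty$.

*Step 1: pinning one coordinate.* Let $S=(S_1,S')\sim N(0,I_M)$. Define

$$
\Omega=\Big\{s'\in\mathbb R^{M-1}:\ \frac1M\sum_i b_I(s'_i)\le1+\frac\eta2\ \text{ for all }I\Big\}.
$$

By the law of large numbers, $\mathrm P(S'\in\Omega)\to1$.

Let $\mathcal S$ be the space of symmetric polynomials of degree at most $m$ on $\mathbb R^M$. For $Q\in\mathcal S$ with $\mathrm EQ^2=1$, write $Q=\sum_{j=0}^mh_j(s_1)Q_j(s')$. Each Hermite monomial of $Q$ involves at most $m$ coordinates, so symmetry gives $\sum_{j\ge1}\mathrm EQ_j^2\le m/M$.

Consequently $Q(u,S')-Q_0(S')\to0$ in $L^2$, uniformly over such $Q$ and $|u|\le B$. We also have $\mathrm EQ_0=\mathrm EQ$, and hypercontractivity gives $\mathrm E|Q_0|\ge3^{-m}(\mathrm EQ_0^2)^{1/2}$. With the same uniformity,

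$$
\mathrm E[\mathbf 1_\Omega Q(u,S')]=\mathrm EQ+o(1),\qquad \mathrm E[\mathbf 1_\Omega|Q(u,S')|]\ge3^{-m}-o(1). \tag{5}
$$

*Step 2: exact correction.* For $|u|\le B$, consider the function on $\mathcal S$ given by

$$
Q\longmapsto \mathrm E\big[\mathbf 1_\Omega\{Q(u,S')+\eta\log\cosh Q(u,S')\}\big]-\mathrm EQ .
$$

Fix a large $M$. By (5) and $\log\cosh x\ge|x|-\log2$, this function is strictly convex, and it is coercive uniformly in $u$. Its unique minimizer $Q_u^*$ is therefore continuous in $u$. Put

$$
f_u(s')=\mathbf 1_\Omega(s')\{1+\eta\tanh Q_u^*(u,s')\}.
$$

This function is symmetric and takes values in $[0,1+\eta]$. The first-order condition for the minimizer reads

$$
\mathrm E[f_u(S')Q(u,S')]=\mathrm EQ\qquad\text{for all }Q\in\mathcal S. \tag{6}
$$

Set $f_u=0$ for $|u|>B$.

*Step 3: the gate.* For $(t,s)\in\mathbb R\times\mathbb R^M$, define

$$
g_0(t,s)=a(t),\qquad g_i(t,s)=\frac1M\,r(t,s_i)f_{s_i}(s_{-i})\quad(1\le i\le M).
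$$

If some $g_i$ with $i\ge1$ is nonzero, then $s_{-i}\in\Omega$. Since the $b_I$ are bounded and $M$ is large, $M^{-1}\sum_{l}b_I(s_l)\le1+\eta$ for every $I$. Property 3 of Lemma 1 then gives

$$
\sum_{i=0}^Mg_i\le(1+\eta)^2(1-2\eta)\le1.
$$

Otherwise the sum is $a(t)\le1$.

*Step 4: the moments.* It suffices to consider $P(t,s)=h_j(t)Q(s)$ of degree at most $m$, where either $j\ge1$ or $\mathrm EQ=0$. Apply (6) to the symmetrization of $Q$. Since $f_u$ is symmetric, for $|u|\le B$,

$$
\frac1M\sum_{i=1}^M\mathrm E[f_u(S_{-i})Q(S)\mid S_i=u]=\mathrm EQ .
$$

For bounded $F$ with $F(0)=0$, it follows that

$$
\mathrm E[F(U)P(T)]=\mathrm EQ\int F(u)\big\{a(u)h_j(u)+\mathrm E[r(G,u)h_j(G)]\big\}\phi(u)\,du .
$$

This vanishes, either because $\mathrm EQ=0$ or by property 2. The left side also vanishes for constant $F$, since $\mathrm EP=0$. ∎

**The models.** Put $d=M+1$ and $K=d+1$. Write $X=(X',X_p)$, and take $w_k=1/K$, $\Sigma_k=I_p$ and $\mu_k=kAe_p$. Let $V=(\beta_1,\dots,\beta_d)$ have orthonormal columns in the first $p-1$ coordinates. Set all intercepts and $\beta_K$ to zero.

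Given $\tilde Z=k\le d$, apply the gate of Lemma 3 to $V^TX'$, with coordinate $k$ in the role of $T_0$. Assign the leftover probability to expert $K$. Given $\tilde Z=K$, put $Z=K$. Add independent $N(0,\sigma^2)$ noise. Then $\mathrm P(Z=k\mid\tilde Z=k)>\gamma$ for all $k$. For a sufficiently large constant $A$, both $\bar\gamma$ and $\gamma_0$ are at least $\gamma$.

**Correlations.** We may let the queries see $\tilde Z$ as well. The law of $(\tilde Z,X_p,Y)$ does not depend on $V$. Let $\mathrm P_0$ be its product with the law $N(0,I_{p-1})$ of $X'$. In terms of conditional densities, the likelihood ratio is

$$
L_V=\frac{f(Y\mid V^TX',\tilde Z)}{f(Y\mid\tilde Z)}.
$$

Both densities are mixtures of $N(u,\sigma^2)$ with $|u|\le B$. Joint convexity of $(f_1,f_2)\mapsto\int f_1^2/f_2$ gives $\mathrm E_0L_V^2\le\chi:=e^{4B^2/\sigma^2}$.

By Lemma 3, for fixed $(\tilde Z,Y)$, the Hermite expansion of $L_V-1$ in $V^TX'$ starts at degree $m+1$. Call its coefficient tensors $A_j$; they do not depend on $V$. Integrating $(L_V-1)(L_{V'}-1)$ over $X'$ gives $\sum_{j>m}\langle A_j,(V^TV')^{\otimes j}A_j\rangle$. Hence

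$$
|\mathrm E_0(L_V-1)(L_{V'}-1)|\le\chi\|V^TV'\|^{m+1}.
$$

Let $c=\min\{1/4,\varepsilon/(2m+2)\}$. Concentration on the sphere and a union bound give a set $\mathcal V$ of $\lceil\exp(p^{2c}/10)\rceil$ frames with $\|V^TV'\|\le dp^{c-1/2}$ for distinct members. Their correlations are at most $\rho=\chi(dp^{c-1/2})^{m+1}$, and $n\rho\to0$.

**Queries.** For a query $f$, put $q_0=\mathrm E_0f$ and $q_V=\mathrm E_Vf$. Suppose that $q_V-q_0>\sqrt{2\rho\,\mathrm{Var}_0f}$ for $b\geq1$ frames. Summing over them and applying Cauchy–Schwarz gives $2\rho b^2<b\chi+b^2\rho$, so $b<\chi/\rho$. The same holds for the opposite sign. Thus, for all but $2\chi/\rho$ frames,

$$
|q_V-q_0|^2\le2\rho\, q_0(1-q_0)\le2\rho\{q_V(1-q_V)+|q_V-q_0|\}.
$$

For these frames $q_0$ is a valid answer, because $4\rho\le1/n$.

Fix the algorithm's randomness, and answer $q_0$ whenever it is valid. The transcript is then the same for all but $2\exp(p^c)\chi/\rho$ frames. Each output vector is within $1/2$ of $\theta_1$ for at most one frame. The success probability is at most $\exp(p^c)(2\chi/\rho+1)/|\mathcal V|=o(1)$. ∎

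**Low-degree tests.** Average the $n$-sample likelihood ratio over $\mathcal V$. Project it onto sums of functions of at most $D\le p^c$ observations, a space that contains all polynomials of degree $D$. The squared norm of the projection is at most

$$
\sum_{i\le D}\binom ni\Big(\rho^i+\frac{\chi^i}{|\mathcal V|}\Big)=1+o(1).
$$

So the mean of any such polynomial changes by only $o(1)$ of its standard deviation under $\mathrm P_0$.

## Appendix D: Proof of Theorem 3

**Lower bound on $\tau_2$.** For $u\in(0,1)$, let $s=s(u)>1$ solve $s\phi(s)=u\phi(u)$. The inequality $x\le\sinh x$ at $x=-2\log u$ gives $\phi(1/u)/u\le u\phi(u)$. Hence $s\le1/u$, and

$$
\kappa(u):=\frac{s-1/s}{1/u-u}\in[0,1].
$$

Set $U=T$ if $|T|\le1$. If $|T|=s(u)$, set $|U|=u$, with sign opposite to that of $T$ with probability $(1+\kappa(u))/2$.

Differentiating the definition of $s$ gives $(s^2-1)\phi(s)|s'(u)|=(1-u^2)\phi(u)$. So, given $U=u$, the values $u$ and $s$ of $|T|$ have weights proportional to $s^2-1$ and $1-u^2$. The conditional second moment is therefore one. The conditional mean is proportional to $(s^2-1)u-\kappa(u)(1-u^2)s=0$. Negative $u$ are symmetric. Thus $\tau_2\ge\mathrm P(|G|\le1)>0.682$.

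**Upper bounds on $\tau_2$ and $\tau_3$.** Let $A$ and $B$ be polynomials of degree at most $m$ with Gaussian mean zero, and suppose that

$$
g\ge\max\{0,\ |B|-A,\ \min(1,1-A-|B|)\}. \tag{7}
$$

Put $P_u=A+\operatorname{sgn}(B(u))B$ if $A(u)+|B(u)|>0$, and $P_u=0$ otherwise. Then $\mathbf 1\{t=u\}-P_u(t)\le g(t)$ for all $t$ and $u$. A masked pair has $\mathrm EP_U(T)=0$, so $\tau_m\le\mathrm Eg(G)$. We use two even functions $g$, specified for $t\ge0$.

For $m=2$, take $A=\frac67(t^2-1)$ and $B=t/2$. Let $g$ equal $1$, $\,1-A-B$, $\,B-A$ and $0$ on the successive intervals with breakpoints $3/4$, $1$ and $4/3$. Condition (7) holds because $B-A<1$ everywhere, $B$ crosses $1/2$ at $1$, and $B-A$ changes sign at $4/3$. Integration gives

$$
\mathrm Eg=\mathrm P(|G|\le1)+2\phi(1)+\tfrac97\phi(\tfrac43)-\tfrac{16}7\phi(\tfrac34)<0.6893 .
$$

For $m=3$, take $A=\frac{16}{21}(t^2-1)$ and $B=t(3-t^2)/4$. Let $g$ equal $1$, $\,1-A-B$, $\,0$ and $|B|$, with breakpoints $2/3$, $4/3$ and $7/2$. Condition (7) follows from these facts:

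- On $[0,2/3]$, we have $|B|-A<1$.
- On $[2/3,\sqrt3]$, we have $0\le B\le1/2$, and $A+B$ increases through $1$ at $4/3$.
- For $t\geq\sqrt3$, we have $A>1$ and $B\le0$.
- On $[\sqrt3,7/2]$, the function $A+B$ is concave and positive at both endpoints.

Integration gives

$$
\mathrm Eg=\mathrm P(|G|\le\tfrac43)+\tfrac{23}{14}\phi(\tfrac43)-\tfrac{163}{126}\phi(\tfrac23)+\tfrac{45}8\phi(\tfrac72)<0.6788 .
$$

**General upper bound.** We use the classical Christoffel function argument. Put $\mathcal K_q=\sum_{j=0}^qh_j^2$. The polynomial

$$
P_u(t)=\frac{\big(\sum_{j=0}^qh_j(u)h_j(t)\big)^2}{\mathcal K_q(u)}
$$

is nonnegative, has Gaussian mean one, and equals $\mathcal K_q(u)$ at $t=u$. Hence every $2q$-masked pair satisfies

$$
\mathrm E[\mathcal K_q(T)\mathbf 1\{U=T\}]\le\mathrm EP_U(T)=1. \tag{8}
$$

The Hermite recurrence gives $\mathcal K_q'(t)=2t\{h_{q-1}(t)^2+h_{q-3}(t)^2+\cdots\}$, so $\mathcal K_q$ increases with $|t|$. Since

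$$
\mathcal K_q(0)=\sum_{i\le q/2}\binom{2i}i4^{-i}\sim\sqrt{2q/\pi},
$$

(8) and monotonicity in $m$ give $\tau_m\le(1+o(1))\sqrt{\pi/m}$.

Next let $z=0.67449\ldots$ be the median of $|G|$, and put $I_j=\int_{-z}^zh_j^2\phi$. Integration by parts gives $I_j=I_{j-1}-2\phi(z)h_j(z)h_{j-1}(z)/\sqrt j$. To four decimals, $I_0,\dots,I_5$ are

$$
0.5,\quad 0.0713,\quad 0.1882,\quad 0.0890,\quad 0.1107,\quad 0.0926.
$$

Their sum exceeds $1.05$. Among events of a given probability, a central interval minimizes the integral of $\mathcal K_5$. So (8) gives $\tau_{10}<1/2$.

**General lower bound.** Let $\psi_j$ be the orthonormal Hermite functions in $L^2(dt)$. The first $m+1$ of them span $\{P\phi:\deg P\le m\}$. They satisfy $\int\psi_j(t)e^{\mathrm i\omega t}dt=\sqrt{2\pi}\,\mathrm i^j\psi_j(\omega)$ and $|\psi_j|\le\pi^{-1/4}$ (Indritz, 1961).

Fix $\omega>0$ and put $\lambda=2\pi/\omega$. For $\deg P\le m$, Poisson summation gives

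$$
\lambda\sum_{l\in\mathbb Z}(P\phi)(u+l\lambda)=\int P(t)\{1+e_u(t)\}\phi(t)\,dt, \tag{9}
$$

where

$$
e_u(t)=\sqrt{2\pi}\sum_{l\ne0}e^{-\mathrm il\omega u}\sum_{j=0}^m\mathrm i^j\psi_j(l\omega)\psi_j(t).
$$

This function is real and integrates to zero over a period in $u$. Suppose that $|e_u(t)|\le\eta$ everywhere.

With probability $1/(1+\eta)$, let $U$ be $T$ reduced modulo $\lambda$ to $[-\lambda/2,\lambda/2)$. Otherwise, draw $U$ on this interval with density $\{1-e_u(T)/\eta\}/\lambda$. By (9), $\mathrm E[P(T);U\in du]=\mathrm EP(G)\,du/\lambda$. The pair is therefore $m$-masked, and

$$
\tau_m\ge\frac{\mathrm P(|G|\le\pi/\omega)}{1+\eta}. \tag{10}
$$

For $y>0$, Mehler's formula states that $\sum_je^{-2yj}\psi_j(x)^2=C_ye^{-x^2\tanh y}$. Thus $\psi_j(x)^2\le C_y\exp(2ym-x^2\tanh y)$ for $j\le m$. Take $\omega=(1+\varepsilon)\sqrt{2m}$, and fix $y$ so small that $(1+\varepsilon)^2\tanh y>y$. Then $|\psi_j(l\omega)|\le Ce^{-cml^2}$, so we may take $\eta=o(1)$. Now (10) gives $\tau_m\ge(1-o(1))\sqrt{\pi/m}/(1+\varepsilon)$, which proves the asymptotic formula.

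Finally, take $m=4$ and $\omega=4.4$. The values $\psi_0(\omega),\dots,\psi_4(\omega)$ are positive and at most

$$
0.00005,\quad 0.00030,\quad 0.00126,\quad 0.00427,\quad 0.01218.
$$

The critical points of $\psi_4$ are $0$ and the roots of $4t^4-28t^2+27$. Evaluating there gives $|\psi_4|<0.58$. Using $|\psi_j|<0.752$ for the other terms, the real and imaginary parts of $\sum_j\mathrm i^j\psi_j(\omega)\psi_j(t)$ are at most $0.00806$ and $0.00344$ in absolute value. The terms with $|l|\ge2$ contribute less than $10^{-10}$. Hence $\eta=0.044$ is valid, and (10) gives $\tau_4\ge0.5247/1.044>0.502$. ∎

## Appendix E: Proofs of the Further Results

**Proof of Proposition 1.** Work in standardized cluster $k$, with $n_k$ points, and put $\kappa=(\gamma-1/2)/4$. The gate is

$$
g_k(x)=\sum_l\mathrm P(Z=k\mid\tilde Z=l)\,\mathrm P(\tilde Z=l\mid X=x).
$$

Discretizing its $K$ coefficients gives boundedly many known functions, one of which, $g'$, is uniformly within $\kappa$ of $g_k$. Let $\mathcal A=\{g'\ge1/2+2\kappa\}$. Then $g_k\ge1/2+\kappa$ on $\mathcal A$ and $g_k<1/2+3\kappa$ elsewhere. Since $\mathrm Eg_k\ge1/2+4\kappa$, we have $\mathrm P(\mathcal A)\ge\kappa$.

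By Gaussian anti-concentration, there is $c>0$ such that every unit $z$ satisfies

$$
\mathrm E\big[\mathbf 1_{\mathcal A}(2\cdot\mathbf 1\{Z=k\}-1)\,|z^T\bar X|\big]\ge2c .
$$

By symmetrization and contraction, the expected uniform deviation of the sample version is $O(\sqrt{p/n_k})$. It is therefore at least $c$ for all unit $z$, with probability at least $1-0.01/K$.

On this event, consider the least absolute deviations objective on $\mathcal A$, divided by $n_k$. By the triangle inequality, its value at $\theta+z$ exceeds its value at $\theta$ by at least

$$
c\|z\|-\frac2{n_k}\sum_{i:Z_i=k}|\epsilon_i|.
$$

By Markov's inequality, its minimizer has error at most $C\sigma$, except with further probability $0.01/K$. Solve this linear program for each function in the discretization, and prune the solutions on a fresh batch. A union bound over $k$ finishes the proof. ∎

**Proof of Proposition 2.** Let $(t_k,w_k)$ be the $K$-point Gauss–Hermite rule, which matches $2K-1$ Gaussian moments, and put $s=p^{-K}$. For a unit vector $v$, let $X$ be standard normal on $v^\perp$, and independently set

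$$
T=v^TX=\sqrt{1-s^2}\,t_{\tilde Z}+sG,\qquad Y=G+\epsilon,\qquad \epsilon\sim N(0,\sigma^2).
$$

Expert $k$ is the affine function $(v^Tx-\sqrt{1-s^2}\,t_k)/s$, which has unit norm on its cluster. The clusters separate as $s\to0$, so $\bar\gamma\to1$.

Under $\mathrm P_0$, let $X\sim N(0,I_p)$ be independent of $Y$. The density of $T$ given $Y$ is at most $C/s$, and $\mathrm Ee^{T^2/2}\le C$. Hence $\mathrm E_0L_v^2\le C/s$. Moreover,

$$
\mathrm E_0(L_v-1)(L_{v'}-1)=\sum_{j\ge1}\lambda_j^2(v^Tv')^j,\qquad \lambda_j^2=\mathrm E\big(\mathrm E[h_j(T)\mid Y]\big)^2 .
$$

For $j<2K$, moment matching gives $\mathrm E[h_j(T)\mid G]=s^jh_j(G)$, so $\lambda_j^2\le s^2$. For all $j$, the bound $|h_j(t)|\le e^{t^2/4}$ gives $\lambda_j^2\le C$. When $|v^Tv'|\le1/2$, the correlation is therefore $O(s^2+|v^Tv'|^{2K})$.

An estimate within $1/2$ of $\theta_1$ has slope component at least $1/(2s)$ along $v$ and at most $1/2$ orthogonal to it. It is thus accurate for at most one member of a nearly orthogonal family. The packing and query arguments of Appendix C now apply with $m+1=2K$, since $\chi=C/s$ is polynomial in $p$. ∎

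**Proof of Proposition 3.** We run the procedure of Appendix B on the empirical distribution, without splitting the sample. Take the constants chosen there for $m=2$, and an integer $r>64/\xi^2$. For $n\ge Cp$, the following hold together with probability at least $0.99$.

- **(a)** Empirical probabilities of slabs are uniformly within $\nu/2$ of their Gaussian values.
- **(b)** For every unit $v$, the empirical law of $v^Tx_i$ is within $\kappa$ of $N(0,1)$ in quadratic Wasserstein distance.
- **(c)** Every symmetric $A$ of rank at most $r$ with $\|A\|_F=1$ satisfies $n^{-1}\sum_i|\langle A,H_2(x_i)\rangle|\le2$.

Property (a) is the VC inequality. Property (b) follows from the VC inequality and concentration of the sample covariance, since convergence of distribution functions and second moments implies Wasserstein convergence. For (c), the population mean is at most one by (2). Symmetrization and contraction bound the expected uniform deviation by

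$$
C\sqrt r\ \mathrm E\Big\|\frac1n\sum_i\varsigma_iH_2(x_i)\Big\|\le C\sqrt{rp/n},
$$

where the $\varsigma_i$ are independent random signs.

In the improvement step, use (b) to couple $v^Tx_i$, for a uniform index $i$, with a standard normal $T$ at $L^2$ distance at most $\kappa$. Markov's inequality still gives $\mathrm P(|U-T|\le\xi)\ge\gamma-9\kappa/\xi\ge\gamma-\eta$. Replacing $T$ by $v^Tx_i$ changes each sliced moment by at most $3\kappa<\xi/2$. By Lemma 1, some slice therefore has empirical Hermite moments $\Gamma_1\in\mathbb R^p$ and $\Gamma_2\in\mathbb R^{p\times p}$ with

$$
|v^T\Gamma_1|>\xi/2\qquad\text{or}\qquad|v^T\Gamma_2v|>\xi/2 .
$$

Let $W$ be spanned, over all slices, by $\Gamma_1$ and the eigenvectors of $\Gamma_2$ whose eigenvalues are at least $\xi/4$ in absolute value. A slice has fewer than $r$ such eigenvalues. Otherwise, taking $A$ to be the normalized signed sum of $r$ eigenprojections would give $\langle A,\Gamma_2\rangle\ge\sqrt r\,\xi/4>2$, contradicting (c).

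By (b) and (c), both $\Gamma_1$ and $\Gamma_2$ have norm at most two. Hence $\|P_Wv\|^2\ge\xi^2/16$, and the improvement step reduces the error by a fixed factor. Pruning is valid by (a) and (b), and it leaves one candidate because $\gamma>1/2$. Properties (a)–(c) involve only the covariates, so the conclusion holds for all admissible responses at once. ∎
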